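# Sharp convergence rates and saturation for joint Kullback–Leibler regularization of linear inverse problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the regularization of positive integral equations in which the Kullback–Leibler functional serves as both residual and penalty. The regularized solutions are shown to depend Lipschitz continuously on the data in the Hellinger distance. Assume that the solution is positive, that the operator has infinite rank, and that its kernel is bounded by a multiple of the exact data. We then give a necessary and sufficient condition for each Hölder rate $d(\bar x,x_\alpha^\delta)=O(\delta^{2\theta})$, even under the best choice of the parameter. Such a rate implies the $L^1$ rate $O(\delta^\theta)$. For $1/2\le\theta\le2/3$ the condition is a spectral property of the linearized operator. No larger exponent occurs unless the prior is the solution. The threshold $1/2$ is sharp: in an example, all the spectral conditions of lower order hold and no Hölder rate is attained.

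KEY WORDS: ill-posed problems; regularization; Kullback–Leibler distance; Hellinger distance; converse results; saturation

## 1. INTRODUCTION

Let $A$ be a compact integral operator between $L^1$ spaces, with a non-negative kernel $a$. We are interested in the maximum entropy solution $\bar x$, relative to a prior estimate $x^*$, of the equation

$$Ax=y. \tag{1}$$

Resmerita and Anderssen [1] approximated $\bar x$ by the solution $x_\alpha^\delta$ of

$$\min_{x\ge0}\ d(y^\delta,Ax)+\alpha\, d(x,x^*), \tag{2}$$

where $d$ is the Kullback–Leibler (KL) functional and the data satisfy

$$d(y^\delta,y)\le\delta^2. \tag{3}$$

Their main theorem assumes that the prior and the data are bounded and bounded away from zero. It gives $\|x_\alpha^\delta-\bar x\|_1=O(\sqrt\delta)$ for $\alpha\sim\delta$, provided that

$$u:=\ln\frac{\bar x}{x^*}=A^*w\quad\text{for some }w\in L^\infty. \tag{4}$$

This leaves open which solutions are recovered at a given rate, and how fast the method can be.

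We first prove a global stability estimate, from which the theorem of [1] follows under weaker hypotheses. We then suppose that $\bar x>0$, that $A$ has infinite rank and that $a(s,t)\le Ky(s)$. The last condition covers kernels that are bounded and bounded away from zero. Let $T$ be the operator $f\mapsto A(\bar xf)/y$ from $L^2(\bar x\,dt)$ to $L^2(y\,ds)$, and let $\theta=2\nu/(2\nu+1)$. The table gives the exact condition for $d(\bar x,x_\alpha^\delta)=O(\delta^{2\theta})$ to hold for all data satisfying (3).

| Exponent | Necessary and sufficient condition |
|---|---|
| $0<\theta<1/2$ | $\min_w\{d(\bar x,x^*e^{A^*w})+\frac\alpha2\int w^2y\}=O(\alpha^{2\nu})$ |
| $1/2\le\theta<2/3$ | the part of $u$ in the spectral interval $[0,\lambda]$ of $T^*T$ has norm $O(\lambda^\nu)$ |
| $\theta=2/3$ | $u$ lies in the range of $T^*T$ |
| $\theta>2/3$ | $\bar x=x^*$ |

For $\theta\le2/3$, sufficiency holds with an *a priori* parameter choice. Necessity holds even if $\alpha$ is chosen with knowledge of both $y^\delta$ and $\bar x$. In this setting, condition (4) is stronger than what the rate $\sqrt\delta$ requires: it yields $o(\sqrt\delta)$ for a suitable choice of $\alpha$.

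The necessity statements refer to $d(\bar x,x_\alpha^\delta)$. If $\theta>1/2$ and $\bar x/x^*$ is bounded above, they also hold for the Bregman distance $d(x_\alpha^\delta,\bar x)$ and for the squared Hellinger distance. For the $L^1$ norm we prove the upper bounds, and we show by examples that the exponents in $(1/2,2/3]$ cannot be raised. We do not claim a characterization in that norm.

Section 2 discusses earlier work, and Section 3 contains the assumptions and some lemmas. Sections 4 and 5 treat the representation, stability and convergence of the approximants. The main theorem is stated in Section 6, where its direct part is proved. The converse part occupies Section 7, and Section 8 presents the examples.

## 2. RELATION TO EARLIER WORK

### 2.1. Upper bounds

For an entropy penalty with a quadratic residual, the rate $\sqrt\delta$ is due to Eggermont [2] and to Engl and Landl [3], and the rate $\delta^{2/3}$ to Resmerita [4]. Higher order variational source conditions for norm residuals were developed in [5, 6], and [6] interprets them in Besov spaces for the entropy penalty. Estimates of low order for KL residuals can be found in [7, 8].

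The closest work is that of Mirciu and Resmerita [9], who obtain higher order estimates for KL residuals, including problem (2). They assume that $A:L^1\to L^\infty$ is compact and that $y$ is bounded away from zero, which implies our kernel condition. They measure the noise in a norm. Their source condition is (4) with $yw$ in the range of $A$, or a variational form of it.

Thus the possibility of rates beyond $\sqrt\delta$ for (2) is known, and the third row of the table is a form of their range condition. What we add are conditions that are necessary as well as sufficient, under the noise model (3), together with saturation and the threshold at $\theta=1/2$.

### 2.2. Converse results

For quadratic regularization in Hilbert spaces, saturation and the characterization of rates by spectral decay are classical [10–12]. Our use of noise in a single spectral band comes from that theory.

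For convex penalties and norm residuals, Kindermann [13] proposed the error measure with the exact solution in the first argument. Flemming [14] proved a converse result for it by means of distance functions; see also [15]. The first row of the table is a counterpart of that result. The conditions in [14, 15] do not reach beyond the rate $\sqrt\delta$, and [14] asks for converse results in other error measures. We know of no earlier converse or saturation theorem for (2).

### 2.3. Linearization

Comparison with the Tikhonov solution of a linearized problem goes back to Neubauer [16]. Source conditions involving the Hessian at the solution are used in learning theory [17], as are uniform bounds on eigenfunctions like $(\mathrm U_\nu)$ below [18]. The device of subtracting two optimality conditions, used in Section 5, is also standard [7].

## 3. NOTATIONS, ASSUMPTIONS AND PRELIMINARY RESULTS

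**3.1.** For non-negative integrable functions $p,q$, put

$$d(p,q)=\int\Big[p\ln\frac pq-p+q\Big],\qquad J(p,q)=d(p,q)+d(q,p),\qquad H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}.$$

We use the elementary inequalities

$$H^2\le d(p,q)\le\int\frac{(p-q)^2}{q},\qquad 4H^2\le J,\qquad \|p-q\|_1\le H\,\big(2\|q\|_1^{1/2}+H\big). \tag{5}$$

The functional $d$ is jointly convex and weakly lower semicontinuous on $L^1\times L^1$. The sublevel sets of $d(\cdot,q)$ are weakly compact in $L^1$; see [1, Lemma 3.4] and [2].

**3.2.** Let $\Omega$ and $\Sigma$ be bounded measurable subsets of Euclidean spaces, or tori. The following two assumptions hold throughout.

(A1) $A:L^1(\Omega)\to L^1(\Sigma)$ is a compact integral operator with kernel $a\ge0$, and $Ax>0$ a.e. whenever $x>0$ a.e.

(A2) The prior $x^*\in L^1(\Omega)$ is positive a.e. The minimizer $\bar x$ of $d(\cdot,x^*)$ subject to (1) exists, is positive a.e., and satisfies $d(\bar x,x^*)<\infty$.

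The next assumption is in force everywhere except in Sections 4.1 and 5.

(A3) There is $K>0$ such that $a(s,t)\le Ky(s)$ a.e.

The data $y^\delta$ may be any non-negative integrable function satisfying (3). We write $A^*w=\int a(s,\cdot)w(s)\,ds$ and $x[w]=x^*e^{A^*w}$. Note that $A^*1\in L^\infty$.

The letters $c,C$ denote positive constants. They may depend on $A,x^*,\bar x,\nu$ and on the constants in the hypotheses, but not on $\alpha$, $\delta$, $y^\delta$ or the index $n$ below.

**3.3.** Let $X=L^2(\Omega,\bar x\,dt)$ and $Y=L^2(\Sigma,y\,ds)$. In both spaces we denote the norm by $\|\cdot\|$, the pairing by $\langle\cdot,\cdot\rangle$, and the weighted $L^1$ norm by $|\cdot|_1$. By (A2), $|u|_1<\infty$. Define

$$Tf=\frac{A(\bar xf)}{y},\qquad S=T^*T.$$

Then $T1=1$ and $T^*w=A^*w$. Assumption (A3) gives

$$\|Tf\|_\infty\le K|f|_1,\qquad\|T^*w\|_\infty\le K|w|_1,\qquad\|Ax/y-1\|_\infty\le K\|x-\bar x\|_1. \tag{6}$$

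The operator $T:X\to Y$ is Hilbert–Schmidt. It has infinite rank if $A$ does, because $\bar xX$ is dense in $L^1$.

Let $E_\lambda$ be the spectral projection of $S$ for $[0,\lambda]$. Let $P_0$ be the projection for $(1/2,\infty)$, and $P_n$, $n\ge1$, the projection for $(2^{-n-1},2^{-n}]$. The range of $P_n$ is finite dimensional and consists of bounded functions. Put

$$\Lambda_n=\sup\{\|\phi\|_\infty:\ \phi=P_n\phi,\ \|\phi\|\le1\}.$$

Then $P_n$ extends to the weighted $L^1$ space, with $\|P_nq\|\le\Lambda_n|q|_1$. We shall use the conditions

- $(\mathrm S_\nu)$, for $0<\nu<1$: $u\in X$ and $\|E_\lambda u\|=O(\lambda^\nu)$ as $\lambda\to0$;
- $(\mathrm S_1)$: $u\in S(X)$;
- $(\mathrm U_\nu)$: $2^{-\nu n}\Lambda_n\to0$ as $n\to\infty$.

**Lemma.** *Condition $(\mathrm U_\nu)$ holds for every $\nu\ge1/2$.*

*Proof.* The set $\mathcal K=\{Tq:|q|_1\le1\}$ is relatively compact in $L^1(y\,ds)$ by (A1), and uniformly bounded by (6). Hence it is relatively compact in $Y$. The spectral projections $P_n'$ of $TT^*$ corresponding to $P_n$ tend to zero strongly, and so uniformly on $\mathcal K$.

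A unit vector $\phi=P_n\phi$ has the form $T^*\psi$ with $\psi=P_n'\psi$ and $\|\psi\|\le2^{(n+1)/2}$. Therefore

$$\|\phi\|_\infty=\sup_{|q|_1\le1}\langle\psi,P_n'Tq\rangle=o(2^{n/2}),$$

uniformly in $\phi$. □

**3.4.** The KL distance controls a function up to a small integrable remainder.

**Lemma.** *Let $x=\bar xf$, $h=\ln f$ and $\varepsilon^2=d(\bar x,x)<\infty$. Then $v=2(\sqrt f-1)$ satisfies*

$$\|v\|\le2\varepsilon,\qquad|f-1-v|_1\le\varepsilon^2,\qquad|h-v|_1\le\varepsilon^2.$$

*Proof.* One has $\|v\|=2H(x,\bar x)$, $h\le v\le f-1$ and $\varepsilon^2=|f-1-h|_1$. □

**3.5.** For $\beta>0$, define

$$\sigma(\beta)=\min_{w\in Y}\Big\{d(\bar x,x[w])+\frac\beta2\|w\|^2\Big\}.$$

By (6), the function

$$w\mapsto d(\bar x,x[w])=d(\bar x,x^*)-\langle w,1\rangle+\int(x[w]-x^*)$$

is convex and differentiable on $Y$, with gradient $Ax[w]/y-1$. So there is a unique minimizer $p_\beta$, and $Ax[p_\beta]=(1-\beta p_\beta)y$. With (5) this gives

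$$d(Ax[p_\beta],y)\le\beta^2\|p_\beta\|^2\le2\beta\sigma(\beta). \tag{7}$$

The function $\sigma$ is non-decreasing and bounded by $d(\bar x,x^*)$. It is positive unless $\bar x=x^*$.

## 4. EXISTENCE AND REPRESENTATION OF APPROXIMANTS

**4.1.** We call $(x,w)$ a *stationary pair* for $\alpha>0$ and data $z\in L^1(\Sigma)$ if $x\in L^1(\Omega)$ and

$$\alpha w\ge-1,\qquad x=x[w],\qquad(1+\alpha w)Ax=z.$$

**Proposition.** *Problem (2) has a unique solution $\hat x=x_\alpha^\delta$. With $\alpha\hat w=y^\delta/A\hat x-1$, the pair $(\hat x,\hat w)$ is stationary for $y^\delta$.*

*Proof.* The functional in (2) is finite at $\bar x$. Existence follows from the properties in 3.1, and uniqueness from strict convexity, as in [1].

Suppose that $\hat x$ vanishes on a set $Z$ of positive measure. Adding $tx^*1_Z$ to $\hat x$ changes the penalty by $(t\ln t-t)\int_Zx^*$ and raises the residual by at most $O(t)$. For small $t$ this contradicts minimality. Thus $\hat x>0$ and $A\hat x>0$ a.e.

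For bounded $\phi$, differentiate the functional along $\hat x(1+t\phi)$ at $t=0$. The bound $|A(\hat x\phi)|\le\|\phi\|_\infty A\hat x$ justifies both the differentiation and the use of Fubini's theorem. One obtains

$$\int\hat x\phi\,\big[A^*1-A^*(y^\delta/A\hat x)+\alpha\ln(\hat x/x^*)\big]=0.$$

Since $\phi$ is arbitrary, $\hat x=x[\hat w]$. □

From now on we abbreviate

$$f=\hat x/\bar x,\quad h=\ln f,\quad g=Tf,\quad\eta=y^\delta/y,\quad\omega=\|\hat x-\bar x\|_1.$$

With this notation,

$$u+h=A^*\hat w,\qquad\alpha\hat wg=\eta-g. \tag{8}$$

Under (A3), one also has $\|g-1\|_\infty\le K\omega$.

**4.2.** For suitable data, $\hat w$ can be bounded independently of $\alpha$.

**Lemma.** *Let $y^\delta=Ax[w]$ with $w\in Y$, and let $\alpha>0$ be such that $K\omega\le1/2$. Then*

$$\|\hat w\|^2\le(1+4K\omega)\|w\|^2\le3\|w\|^2.$$

*Proof.* The function $\eta$ is bounded and $g\ge1/2$, so $\hat w$ is bounded. Moreover,

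$$0\le J(\hat x,x[w])=\int(\hat w-w)(A\hat x-y^\delta)=-\alpha\int(\hat w-w)\hat w\,gy.$$

The Cauchy–Schwarz inequality gives $\int\hat w^2gy\le\int w^2gy$. It remains to note that $(1+K\omega)/(1-K\omega)\le1+4K\omega$. □

## 5. STABILITY AND CONVERGENCE OF THE METHOD

**5.1.** Only (A1) and (A2) are used in this section.

**Proposition.** *Let $(x_i,w_i)$ be stationary for the same $\alpha$ and for data $y_i$, $i=1,2$. Put $\rho=(Ax_1/Ax_2)^{1/2}$. Then*

$$\alpha J(x_1,x_2)+\big\|\sqrt{y_1}/\rho-\sqrt{y_2}\,\rho\big\|_{L^2}^2=H(y_1,y_2)^2. \tag{9}$$

*In particular, $H(x_1,x_2)\le H(y_1,y_2)/(2\sqrt\alpha)$.*

*Proof.* Let $r_i=1+\alpha w_i\ge0$. Since $\alpha\ln(x_1/x_2)=A^*r_1-A^*r_2$, one has pointwise

$$\alpha(x_1-x_2)\ln\frac{x_1}{x_2}+x_2A^*r_1+x_1A^*r_2=x_1A^*r_1+x_2A^*r_2.$$

All terms are non-negative. Integration and Tonelli's theorem give

$$\alpha J(x_1,x_2)+\int(y_1\rho^{-2}+y_2\rho^2)=\int(y_1+y_2).$$

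Subtracting $2\int\sqrt{y_1y_2}$ yields (9). The last assertion follows from (5). □

**Corollary.** *If $u=A^*w$ with $w\in L^2(y\,ds)$ and $\alpha w\ge-1$, then*

$$J(x_\alpha^\delta,\bar x)\le(\delta+\alpha\|w\|)^2/\alpha.$$

*Proof.* The pair $(\bar x,w)$ is stationary for $(1+\alpha w)y$. Since $|\sqrt{1+t}-1|\le|t|$, one has $H(y^\delta,(1+\alpha w)y)\le\delta+\alpha\|w\|$. □

For $\alpha\sim\delta$ this contains the rate theorem of [1]. It needs no pointwise bounds on $x^*$ or $y^\delta$, and only a lower bound on $w$.

**5.2.** We also need the convergence theorem of [1] under the present hypotheses.

**Proposition.** *If $\alpha\to0$ and $\delta^2/\alpha\to0$, then $\|x_\alpha^\delta-\bar x\|_1\to0$, uniformly in $y^\delta$.*

*Proof.* By Proposition 5.1, it suffices to treat the solutions $x_\alpha$ for exact data. Minimality gives

$$d(y,Ax_\alpha)+\alpha d(x_\alpha,x^*)\le\alpha d(\bar x,x^*).$$

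So every weak cluster point of $x_\alpha$ solves (1) and has penalty at most $d(\bar x,x^*)$. By weak compactness, $x_\alpha\rightharpoonup\bar x$.

For $m_\alpha=(x_\alpha+\bar x)/2$, lower semicontinuity yields

$$d(x_\alpha,m_\alpha)+d(\bar x,m_\alpha)=d(x_\alpha,x^*)+d(\bar x,x^*)-2d(m_\alpha,x^*)\to0.$$

Now apply (5). □

## 6. CONVERGENCE RATES

**6.1.** The worst case error under the best parameter choice is

$$\mathcal E(\delta)=\sup_{d(y^\delta,y)\le\delta^2}\ \inf_{\alpha>0}\ d(\bar x,x_\alpha^\delta).$$

For $0<\nu\le1$ and $\theta=2\nu/(2\nu+1)$, consider the following statements as $\delta\to0$.

(a) $\mathcal E(\delta)=O(\delta^{2\theta})$.

(b) For $\alpha\sim\delta^{2/(2\nu+1)}$, one has $d(\bar x,x_\alpha^\delta)=O(\delta^{2\theta})$, uniformly in $y^\delta$.

Clearly (b) implies (a). By (5), it also implies

$$\|x_\alpha^\delta-\bar x\|_1=O(\delta^\theta).$$

**Theorem.** *Assume (A1)–(A3), and let $A$ have infinite rank.*

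*(i) If $\nu<1/2$, then each of (a) and (b) is equivalent to $\sigma(\alpha)=O(\alpha^{2\nu})$ as $\alpha\to0$.*

*(ii) If $\nu\ge1/2$, or more generally if $(\mathrm U_\nu)$ holds, then each of (a) and (b) is equivalent to $(\mathrm S_\nu)$.*

*(iii) $\mathcal E(\delta)=o(\delta^{4/3})$ if and only if $\bar x=x^*$.*

*(iv) Let $\bar x/x^*$ be bounded above. Then (ii) for $\nu>1/2$, and (iii), remain true when $d(\bar x,x_\alpha^\delta)$ is replaced, in $\mathcal E$ and in (b), by $H(x_\alpha^\delta,\bar x)^2$, $d(x_\alpha^\delta,\bar x)$ or $J(x_\alpha^\delta,\bar x)$.*

The rest of this section proves that the conditions are sufficient. Their necessity is proved in Section 7.

**6.2.** We begin with the rates of low order.

**Proposition.** *If $\alpha$ and $\delta^2/\alpha$ are sufficiently small, then*

$$d(\bar x,x_\alpha^\delta)\le\sigma(\alpha)+25\delta^2/\alpha.$$

*Proof.* By Proposition 5.2, we may assume $|g-1|\le1/2$. Let $w\in Y$. The inequality $d(\hat x,x[w])\ge0$ reads $\int(\hat x-x[w])\le\int\hat xA^*(\hat w-w)$. Hence

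$$d(\bar x,\hat x)-d(\bar x,x[w])=\int\bar xA^*(w-\hat w)+\int(\hat x-x[w])\le\langle1-g,w-\hat w\rangle.$$

By (8), $\alpha$ times the right-hand side equals

$$\int\Big[\alpha w(1-g)-\frac{(1-g)^2}{g}-\frac{(\eta-1)(1-g)}{g}\Big]y.$$

Now $|\eta-1|\le2|\sqrt\eta-1|+(\sqrt\eta-1)^2$ and $\|\sqrt\eta-1\|\le\delta$. So the integral is at most

$$(\alpha\|w\|+4\delta)\|1-g\|-\tfrac23\|1-g\|^2+\delta^2\le\tfrac38(\alpha\|w\|+4\delta)^2+\delta^2\le\tfrac12\alpha^2\|w\|^2+25\delta^2.$$

Take $w=p_\alpha$. □

**6.3.** For $u\in X$, introduce the solution of the linearized problem:

$$k_\alpha=-\alpha(S+\alpha)^{-1}u,\qquad w_\alpha=T(S+\alpha)^{-1}u,\qquad B(\alpha)=\big\|e^{|k_\alpha|}-1\big\|.$$

Then

$$x[w_\alpha]=\bar xe^{k_\alpha},\qquad\alpha w_\alpha=-Tk_\alpha,\qquad J(x[w_\alpha],\bar x)=\langle k_\alpha,e^{k_\alpha}-1\rangle\le B(\alpha)^2. \tag{10}$$

The next lemma does not require $k_\alpha$ to be bounded. This is what allows the endpoint $\nu=1/2$ to be included.

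**Lemma.** *If $(\mathrm S_\nu)$ and $(\mathrm U_\nu)$ hold, then $B(\alpha)=O(\alpha^\nu)$. If $\nu>1/2$, then also $\|k_\alpha\|_\infty=O(\alpha^{\nu-1/2})$.*

*Proof.* Choose $N$ with $2^{-N-1}<\alpha\le2^{-N}$. One has $k_\alpha=\sum_nP_nk_\alpha$ and

$$\|P_nk_\alpha\|\le C\min(1,2^{n-N})\,2^{-\nu n}. \tag{11}$$

Multiplying by $\Lambda_n\le C2^{n/2}$ and summing proves the second assertion.

For the first, put $V_0=|\sum_{n\le N}P_nk_\alpha|$ and $V_j=V_{j-1}+|P_{N+j}k_\alpha|$. Then $\|V_0\|\le C\alpha^\nu$. This follows from (11) if $\nu<1$, and from $\|k_\alpha\|\le C\alpha$ if $\nu=1$.

By (11) and $(\mathrm U_\nu)$, both $\|V_0\|_\infty$ and $\sup_{n>N}\|P_nk_\alpha\|_\infty$ tend to zero with $\alpha$. For small $\alpha$ they are at most $\gamma=(\nu/2)\ln2$, so that $V_j\le(j+1)\gamma$. Now use

$$|k_\alpha|\le\lim_jV_j,\qquad e^{V_0}-1\le e^{V_0}V_0,\qquad e^{V_j}-e^{V_{j-1}}\le e^{V_j}|P_{N+j}k_\alpha|.$$

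These give

$$B(\alpha)\le C\sum_{j\ge0}e^{(j+1)\gamma}\,2^{-\nu(N+j)}\le C\alpha^\nu.\qquad\square$$

**6.4.** The stability identity transfers this bound to the nonlinear problem.

**Proposition.** *Let $u\in X$ and $M>0$. If $\delta+B(\alpha)^2\le M\alpha$ and $\alpha$ is sufficiently small, depending on $M$, then*

$$J(x_\alpha^\delta,\bar x)\le C_M\Big(B(\alpha)^2+\frac{\delta^2}{\alpha}\Big),\qquad\Big\|\ln\frac{x_\alpha^\delta}{\bar x}-k_\alpha\Big\|_\infty\le C_M\,\frac{\delta+B(\alpha)^2}{\alpha}.$$

*Proof.* Write $k=k_\alpha$, $B=B(\alpha)$, $\tilde x=\bar xe^k$ and $q=e^k-1-k$. By (6), $\|Tk\|_\infty\le CB$ and $\|Tq\|_\infty\le KB^2$. For small $\alpha$, (10) shows that $(\tilde x,w_\alpha)$ is stationary for the data

$$\tilde y=y(1-Tk)(1+Tk+Tq)=y\big[1-(Tk)^2+(1-Tk)Tq\big].$$

Thus $\|\tilde y/y-1\|_\infty\le CB^2$ and

$$\Delta:=H(y^\delta,\tilde y)\le\delta+CB^2\le C_M\alpha.$$

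By (9),

$$J(\hat x,\tilde x)\le\Delta^2/\alpha\le C_M(\delta^2/\alpha+B^2). \tag{12}$$

The right-hand side is $O(\alpha)$. Together with (10) and (6), this shows that $A\hat x/y$, $A\tilde x/y$ and $\tilde y/y$ take values in $[1/2,3/2]$ for small $\alpha$. Hence $\rho=(A\hat x/A\tilde x)^{1/2}$ takes values in $[3^{-1/2},3^{1/2}]$.

The second term in (9) now gives $\|\sqrt{\tilde y}\,(\rho-1/\rho)\|_{L^2}\le(1+\sqrt3)\Delta$. Moreover,

$$\alpha(\hat w-w_\alpha)=\frac{y^\delta-\tilde y-\tilde y(\rho^2-1)}{A\hat x}.$$

With (5) we obtain $\alpha|\hat w-w_\alpha|_1\le C\Delta$. So $\ell=\ln(\hat x/\tilde x)=A^*(\hat w-w_\alpha)$ satisfies $\|\ell\|_\infty\le C\Delta/\alpha\le C_M$. This proves the second estimate.

Let $j(t)=t(e^t-1)$. Since $|\ell|\le C_M$, one has pointwise

$$j(k+\ell)\le C_M\big(j(k)+e^kj(\ell)\big).$$

Indeed, where $|k|\le1$, all three values of $j$ are comparable to the squares of their arguments. Where $|k|>1$, one has $j(k+\ell)\le C_M|k|\max(1,e^k)\le C_Mj(k)$.

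Integration against $\bar x$ gives $J(\hat x,\bar x)\le C_M\big(J(\tilde x,\bar x)+J(\hat x,\tilde x)\big)$. The first estimate follows from (10) and (12). □

**6.5.** *Proof of sufficiency in Theorem 6.1.* For the parameter choice in (b), one has $\delta\sim\alpha^{\nu+1/2}$ and $\delta^2/\alpha\sim\alpha^{2\nu}\sim\delta^{2\theta}$. Sufficiency in (i) is therefore Proposition 6.2.

Assume $(\mathrm S_\nu)$ and $(\mathrm U_\nu)$ with $\nu<1/2$. By (10) and Lemma 6.3,

$$\sigma(\alpha)\le B(\alpha)^2+\frac\alpha2\|w_\alpha\|^2\le C\alpha^{2\nu}+C\sum_n\min\Big(\alpha2^n,\frac1{\alpha2^n}\Big)2^{-2\nu n}\le C\alpha^{2\nu}.$$

So (b) follows from Proposition 6.2 again.

If $\nu\ge1/2$, Lemmas 3.3 and 6.3 give $\delta+B(\alpha)^2=O(\alpha)$. Proposition 6.4 then yields $J(x_\alpha^\delta,\bar x)=O(\delta^{2\theta})$. This bounds all four error measures in the theorem.

Finally, if $\bar x=x^*$, Corollary 5.1 gives $J(x_\alpha^\delta,\bar x)\le\delta^2/\alpha$, which tends to zero as $\alpha\to\infty$. □

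**Corollary.** *Assume (A1)–(A3).*

*(i) If $(\mathrm S_\nu)$ holds with $\nu>1/2$, the parameter choice in (b) gives $\|\ln(x_\alpha^\delta/\bar x)\|_\infty=O(\delta^{2\theta-1})$.*

*(ii) If $u\in T^*(Y)$, in particular under (4), there is a choice $\alpha(\delta)$, depending on $\bar x$, for which $\|x_\alpha^\delta-\bar x\|_1=o(\sqrt\delta)$ uniformly in $y^\delta$.*

*Proof.* Part (i) combines the uniform estimates of Lemma 6.3 and Proposition 6.4.

For (ii), write $u=T^*w_0$ with $w_0\perp\ker T^*$. Then $k_\alpha=-T^*[\alpha(TT^*+\alpha)^{-1}w_0]$. The spectral theorem and (6) give $\|k_\alpha\|_\infty\to0$ and $\|k_\alpha\|^2=o(\alpha)$. Hence $B(\alpha)^2=o(\alpha)$.

For $\alpha=L\delta$ with $L\ge1$, Proposition 6.4 applies with $M=2$. It yields $\limsup_{\delta\to0}\sup_{y^\delta}J(x_\alpha^\delta,\bar x)/\delta\le C/L$. Let $L$ tend to infinity sufficiently slowly as $\delta\to0$. □

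## 7. CONVERSE RESULTS AND SATURATION

We may assume that $\bar x\ne x^*$ when proving the necessity of the conditions in (i) and (ii).

**7.1.** Take the data $y^\delta=Ax[p_\beta]$ with $\delta^2=2\beta\sigma(\beta)$. They satisfy (3) by (7), and $\delta\to0$ as $\beta\to0$. Suppose that $\alpha$ is such that $K\omega\le1/2$. Insert $\hat w$ in the definition of $\sigma$ and apply Lemma 4.2. This gives

$$\sigma(t\beta)\le d(\bar x,\hat x)+(1+4K\omega)\,t\,\sigma(\beta)\qquad\text{for all }t>0. \tag{13}$$

*Proof of necessity in (i).* Under (a), one can choose $\alpha$ so that $d(\bar x,\hat x)\le C(\beta\sigma(\beta))^\theta$. Then $K\omega\le1/2$ for small $\beta$. Put $\Phi(\beta)=\beta^{-2\nu}\sigma(\beta)$. Since $(2\nu+1)\theta=2\nu$, inequality (13) becomes

$$\Phi(t\beta)\le Ct^{-2\nu}\Phi(\beta)^\theta+3t^{1-2\nu}\Phi(\beta).$$

Fix $t<1$ with $3t^{1-2\nu}\le1/2$. Because $\theta<1$, the sequence $\Phi(t^j\beta_0)$ is bounded for a small $\beta_0$. The monotonicity of $\sigma$ gives $\sigma(\beta)=O(\beta^{2\nu})$. □

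**7.2.** The following estimate holds for arbitrary $\alpha$, and it requires no smoothness of $u$. Let $n\ge1$ with $P_n\ne0$, and put $\lambda=2^{-n}$. Let $\phi=P_n\phi$ be a unit vector with $b:=\langle u,\phi\rangle\ge0$. For $\tau>0$, consider data $y^\delta=(1+\xi)y$ such that

$$\|\xi\|_\infty\le\tfrac12,\qquad\|\xi+\tau T\phi\|\le\tfrac14\tau\sqrt\lambda. \tag{14}$$

By (5), they satisfy (3) with $\delta=2\tau\sqrt\lambda$.

**Lemma.** *There are constants $c,C$, independent of $n,\phi,\tau,\xi$ and $\alpha$, with the following properties. If $\omega\le c$, then*

$$\alpha b+\tau\lambda\le C\big[\alpha|\langle h,\phi\rangle|+|\langle f-1,S\phi\rangle|+(\alpha+\lambda)\omega\big]. \tag{15}$$

*If $\varepsilon=d(\bar x,\hat x)^{1/2}\le c$, then*

$$\alpha b+\tau\lambda\le C(\alpha+\lambda)(\varepsilon+\Lambda_n\varepsilon^2). \tag{16}$$

*Proof.* By (8), $\alpha\hat w=\xi-T(f-1)-\alpha\hat w(g-1)$. Pairing with $T\phi$ and using $T^*\hat w=u+h$, one gets

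$$\alpha b-\langle\xi,T\phi\rangle=-\alpha\langle h,\phi\rangle-\langle f-1,S\phi\rangle-\langle\alpha\hat w(g-1),T\phi\rangle.$$

Since $\lambda/2\le\|T\phi\|^2\le\lambda$, condition (14) gives $-\langle\xi,T\phi\rangle\ge\tau\lambda/4$.

For small $c$, both $\eta$ and $g$ take values in $[1/2,3/2]$. Hence, by (5) and minimality,

$$\|\alpha\hat w\|^2\le4\|\eta-g\|^2\le24\,d(y^\delta,A\hat x)\le24\big(4\tau^2\lambda+\alpha d(\bar x,x^*)\big).$$

The last term of the identity is therefore at most

$$C(\tau\sqrt\lambda+\sqrt\alpha)\,\omega\sqrt\lambda\le C\omega\tau\lambda+C(\alpha+\lambda)\omega$$

in absolute value. For small $c$, the term $C\omega\tau\lambda$ is absorbed by the left-hand side. This proves (15).

By Lemma 3.4, both $|\langle h,\chi\rangle|$ and $|\langle f-1,\chi\rangle|$ are at most $2\varepsilon\|\chi\|+\varepsilon^2\|\chi\|_\infty$ for bounded $\chi$. Apply this to $\chi=\phi$ and $\chi=S\phi$, and note that $\omega\le C\varepsilon$. Then (16) follows. □

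**7.3.** *Proof of necessity in (ii) and (iii).* Assume (a) and $(\mathrm U_\nu)$.

*Step 1: the dyadic components.* For each large $n$ with $P_n\ne0$, choose $\phi$ so that $b=\|P_nu\|$. Take $\tau=M\lambda^\nu$ and $\xi=-\tau T\phi$, where $M\ge1$ will be fixed shortly. By (6), condition (14) holds for large $n$.

By (a), some $\alpha=\alpha_n$ gives

$$\varepsilon=\varepsilon_n\le C\delta^\theta\le CM^\theta\lambda^\nu. \tag{17}$$

By $(\mathrm U_\nu)$, $\Lambda_n\varepsilon_n\to0$. So (16) yields, for $n\ge n(M)$,

$$\alpha_nb+M\lambda^{\nu+1}\le C_1M^\theta\lambda^\nu(\alpha_n+\lambda),$$

where $C_1$ does not depend on $M$. Fix $M$ with $M\ge2C_1M^\theta$. Then

$$\|P_nu\|\le C_1M^\theta2^{-\nu n}\qquad\text{and}\qquad\alpha_n\ge2^{-n}. \tag{18}$$

*Step 2: the case $\nu<1$.* By (18), the series $\sum P_nu$ converges in $X$, and its tails decay as required in $(\mathrm S_\nu)$. We must show that its sum is $u$.

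Put $\nu'=\min(\nu,1/3)$. Statement (a) holds for $\nu'$ as well, so $\sigma(\beta)=O(\beta^{2\nu'})$ by 7.1. Let $\beta=2^{-N}$ and $Q=\sum_{n\le N}P_n$. Lemma 3.4, applied to $x[p_\beta]$, gives

$$u=T^*p_\beta-v+m,\qquad\|v\|\le2\sqrt{\sigma(\beta)},\qquad|m|_1\le\sigma(\beta).$$

Also $\|(I-Q)T^*p_\beta\|\le\sqrt\beta\,\|p_\beta\|\le\sqrt{2\sigma(\beta)}$. Consequently,

$$|u-Qu|_1\le C\sqrt{\sigma(\beta)}+C\sigma(\beta)\Big(1+\sum_{n\le N}\Lambda_n\Big).$$

The last sum is $O(\beta^{-\min(\nu,1/2)})$, and $2\nu'>\min(\nu,1/2)$. Hence the right-hand side tends to zero, and $(\mathrm S_\nu)$ follows.

*Step 3: the case $\nu=1$.* Since $T$ has infinite rank, Step 1 applies to infinitely many $n$. We attach the index $n$ to the corresponding objects, and take $v_n$ from Lemma 3.4.

By (17) and (18), $\|v_n/\alpha_n\|\le2^{n+1}\varepsilon_n\le C$. Along a subsequence, $-v_n/\alpha_n$ converges weakly in $X$ to some $v$. Furthermore, $\|\xi_n\|/\alpha_n\to0$ and $\varepsilon_n^2/\alpha_n\to0$. So (8), (6) and the compactness of $T$ give

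$$\hat w_ng_n=\frac{\xi_n-T(f_n-1)}{\alpha_n}\to Tv\quad\text{in }Y.$$

Now $g_n\to1$ uniformly and $|h_n|_1\to0$. Passing to the limit in $u+h_n=T^*\hat w_n$, we obtain $u=Sv$.

If $\mathcal E(\delta)=o(\delta^{4/3})$, the $\alpha_n$ can be chosen so that $2^n\varepsilon_n\to0$. Then $v=0$ and $\bar x=x^*$. This proves (iii). □

**7.4.** To treat weaker error measures, we need data for which $h$ remains bounded.

**Lemma.** *Let $u=T^*w_0$ with $w_0\in Y$. Let $\phi$ and $\lambda$ be as in 7.2, and let $\tau=M\lambda^\nu$ with $\nu>1/2$. For $n\ge n(M)$, the data $y^\delta=A(\bar xe^{-\tau\phi})$ satisfy (14). For every $\alpha$ with $K\omega\le1/2$, one has*

$$d(\bar x,\hat x)\le CH(\hat x,\bar x)^2,\qquad|h|_1\le C\omega,$$

*with $C$ independent of $M$.*

*Proof.* By Lemma 3.3, $\tau\|\phi\|_\infty\le1$ for large $n$. Hence

$$\|\xi+\tau T\phi\|_\infty\le K\,|e^{-\tau\phi}-1+\tau\phi|_1\le K\tau^2=o(\tau\sqrt\lambda),$$

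and (14) follows.

Write $\phi=T^*\psi$ with $\|\psi\|\le\sqrt{2/\lambda}$. Then $y^\delta=Ax[w_0-\tau\psi]$, and $\|\tau\psi\|\le1$ for large $n$. Lemma 4.2 and (6) bound $h=T^*(\hat w-w_0)$ uniformly. Both inequalities then hold pointwise between the integrands. □

**7.5.** *Proof of necessity in (iv).* The squared Hellinger distance is the smallest of the error measures, so it suffices to treat it. Assume (a) for this measure, with $\theta>1/2$. We first show that $u\in T^*(Y)$.

If $h\ge-L$ with $L\ge0$, then $f-1-h\le C(1+L)(\sqrt f-1)^2$ pointwise. Since $u$ is bounded above, (8) and (6) give

$$d(\bar x,\hat x)\le C(1+\|\hat w\|)\,H(\hat x,\bar x)^2. \tag{19}$$

Use the data of 7.1, and choose $\alpha$ with $H(\hat x,\bar x)\le C\delta^\theta$. Put $W(\beta)=1+\sigma(\beta)/\beta$. For small $\beta$, one has

$$\|\hat w\|\le C\sqrt{W(\beta)},\qquad\delta\le C\beta\sqrt{W(\beta)},\qquad\delta\le C\sqrt\beta,$$

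the first by Lemma 4.2. Writing $\delta^{2\theta}=\delta\cdot\delta^{2\theta-1}$ in (19), we find

$$d(\bar x,\hat x)\le C\beta^{\theta+1/2}W(\beta).$$

Also $\omega\le C\beta^{\theta/2}\le C\beta^{\theta-1/2}$. Inequality (13) with $t=1/2$ now gives

$$W(\beta/2)\le(1+C\beta^{\theta-1/2})\,W(\beta).$$

Thus $W$ is bounded along a sequence $\beta=2^{-j}\beta_0$. Along it, $p_\beta$ is bounded in $Y$ and $d(\bar x,x[p_\beta])\to0$. By weak lower semicontinuity, a weak cluster point $w_0$ satisfies $d(\bar x,x[w_0])=0$. That is, $u=T^*w_0$.

Now repeat Steps 1 and 3 of 7.3 with the data of Lemma 7.4. That lemma converts the Hellinger bound into (17), and an $o$-bound into the corresponding $o$-bound. Step 2 is immediate, since $u\in T^*(Y)$ implies $u=\sum P_nu$. This completes the proof of Theorem 6.1. □

## 8. EXAMPLES

### 8.1. Periodic deconvolution

Let $\Omega=\Sigma$ be the $m$-dimensional torus, and let $a(s,t)=a_0(s-t)$ with $a_0\ge0$ and $\int a_0=1$. Suppose that the Fourier coefficients of $a_0$ have moduli comparable to $(1+|j|)^{-r}$, where $r>m$. Let $\bar x$ be bounded and bounded away from zero, and let $d(\bar x,x^*)<\infty$. Then (A1)–(A3) hold.

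The function $y$ belongs to the Sobolev space $W^{r,2}$ and is bounded away from zero. So multiplication by $1/y$ is an isomorphism of that space. Therefore $Sf=A^*(A(\bar xf)/y)$ maps $L^2$ isomorphically onto $W^{2r,2}$.

For $\nu<1$, condition $(\mathrm S_\nu)$ is equivalent to $\|k_\alpha\|=O(\alpha^\nu)$, and $\|k_\alpha\|$ is comparable to the $K$-functional of $u$ for the pair $(X,S(X))$. Hence $(\mathrm S_\nu)$ means that $u\in(L^2,W^{2r,2})_{\nu,\infty}=B^{2r\nu}_{2,\infty}$; see [12, 19]. The Gagliardo–Nirenberg inequality gives $\Lambda_n\le C2^{nm/(4r)}$. Theorem 6.1(ii) thus shows that, for $m/2<s<2r$,

$$\mathcal E(\delta)=O\big(\delta^{2s/(s+r)}\big)\quad\Longleftrightarrow\quad\ln(\bar x/x^*)\in B^s_{2,\infty}.$$

### 8.2. Sharpness in the $L^1$ norm

In the setting of 8.1, take $\bar x=1$ and $x^*=e^{-u}$ with $0\ne u\in T^*(Y)$. For each $n\ge1$ with $P_n\ne0$, the range of $P_n$ contains a trigonometric unit eigenfunction $\phi_n$ with $\|\phi_n\|_\infty\le\sqrt2$. Choose its sign so that $b\ge0$. For the data of Lemma 7.4, inequality (15) becomes

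$$\alpha b+\tau\lambda\le C(\alpha+\lambda)\omega\qquad\text{whenever }\omega\le c. \tag{20}$$

Let $1/2<\nu<1$ and $u=\sum2^{-\nu n}\phi_n$. This function lies in $T^*(Y)$ and satisfies $(\mathrm S_\nu)$. With $\tau=b=\lambda^\nu$, (20) gives $\omega\ge c\lambda^\nu\ge c\delta^\theta$ for every $\alpha$. So the $L^1$ rate $\delta^\theta$ cannot be improved by any parameter choice.

For an arbitrary $0\ne u\in T^*(Y)$, take $\tau=\lambda$. By (8), $\alpha|u+h|_1\le C(\delta+\omega)$. For small $\omega$ one has $|h|_1\le|u|_1/2$, and so $\alpha\le C(\delta+\omega)$. Then (20) gives $\lambda^2\le C(\lambda+\omega)\omega$, whence $\omega\ge c\lambda\ge c\delta^{2/3}$. Thus saturation occurs here in the $L^1$ norm as well.

### 8.3. The threshold $\nu=1/2$

By Theorem 6.1, condition $(\mathrm S_{1/2})$ always yields the rate $\sqrt\delta$ under (A1)–(A3). Below this value, hypothesis $(\mathrm U_\nu)$ cannot be dropped.

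**Proposition.** *There is a problem satisfying (A1)–(A3), with $1/2\le a\le3/2$, $\bar x=1$ and $u$ bounded, for which $(\mathrm S_\nu)$ holds for every $\nu<1/2$. Nevertheless, there are noise levels $\delta_n\to0$ and data satisfying (3) such that*

$$\inf_{\alpha>0}\|x_\alpha^{\delta_n}-\bar x\|_1\ge\exp\Big(-C\sqrt{\ln(1/\delta_n)}\Big).$$

*Proof.* Let $\Omega=\Sigma=(0,1)$, and let $n$ range over the integers above a large $n_0$. Choose pairwise disjoint intervals $F_n$ and $G_n$ of lengths $2^{-n}$ and $e^{-n^3}$. Let $\chi_n$ equal $1$ on the left half of $F_n$, $-1$ on its right half, and $0$ elsewhere. Define $\zeta_n$ on $G_n$ in the same way.

With distinct non-constant Rademacher functions $\psi_n,\psi_n'$, put

$$\varphi_n=e^{-n}\chi_n+n^{-2}\zeta_n,\qquad\varphi_n'=e^{-n^2}\zeta_n,$$

$$a(s,t)=1+\sum_n\big[\psi_n(s)\varphi_n(t)+\psi_n'(s)\varphi_n'(t)\big].$$

The series converges uniformly. Hence $A$ is compact, $1/2\le a\le3/2$ and $A1=1$. Moreover, $A^*\psi_n=\varphi_n$ and $A^*\psi_n'=\varphi_n'$. Set $y=1$, $c_n=n^6e^{-n}$ and

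$$u=\sum_nc_n\chi_n=\sum_n\big(n^6\varphi_n-n^4e^{n^2}\varphi_n'\big),\qquad x^*=e^{-u}.$$

The function $u$ is a uniform limit of elements of the range of $A^*$. So every non-negative solution $x$ of (1) satisfies $\int u(x-1)=0$, and therefore $d(x,x^*)=d(x,1)+d(1,x^*)$. Thus $\bar x=1$.

For a unit vector $\psi$ and $\nu<1/2$, one has

$$\|E_\lambda T^*\psi\|\le\min(\|T^*\psi\|,\sqrt\lambda)\le\lambda^\nu\|T^*\psi\|^{1-2\nu}.$$

Since $\|\varphi_n\|\le2e^{-n}$ and $\|\varphi_n'\|\le e^{-n^3/2}$, it follows that

$$\|E_\lambda u\|\le\lambda^\nu\sum_n\Big[2n^6e^{-(1-2\nu)n}+n^4e^{n^2-(1-2\nu)n^3/2}\Big].$$

The sum is finite, so $(\mathrm S_\nu)$ holds.

Take $\beta=e^{-2n^2}$ and the data $Ax[p_\beta]$. By (7), they satisfy (3) with $\delta_n=Ce^{-n^2}$, and $\|p_\beta\|\le Ce^{n^2}$. Suppose that $\omega\le2^{-n}c_n/16$ for some $\alpha$. Lemma 4.2 then gives $\|\hat w\|\le Ce^{n^2}$. Let $\gamma_0,\gamma,\gamma'$ be the coefficients of $\hat w$ with respect to $1,\psi_n,\psi_n'$.

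On the two halves of $F_n$, the function $\ln\hat x$ takes the constant values $\gamma_0\pm(e^{-n}\gamma-c_n)$. By the bound on $\omega$, both values have modulus at most $c_n/4$. Hence $|\gamma_0|\le1$ and $\gamma\ge\frac34n^6$. On the left half of $G_n$, therefore,

$$\ln\hat x=\gamma_0+n^{-2}\gamma+e^{-n^2}\gamma'\ge\tfrac34n^4-C.$$

This forces $\|\hat x\|_1\ge\frac12\exp(\frac34n^4-n^3-C)$, which contradicts the bound on $\omega$ for large $n$. Thus, for large $n$, one has $\omega>2^{-n}c_n/16\ge e^{-2n}$ for every $\alpha$. □
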